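# A Short Proof of the Generic Nonconvergence of Bayesian Beliefs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let a Bayesian observe i.i.d. outcomes in a complete, separable metric space, knowing only that their law is dominated by a given σ-finite measure with infinite support. Extending Freedman (1965), Feldman (1990) proved that for a residual set of pairs of a true law and a prior, the expected posterior probability of every nonempty open set of laws has upper limit one. We give a short proof of this theorem in its full generality. The main technical step of the earlier argument, continuity of the expected posterior in the prior, is replaced by one elementary inequality. The only property of the posterior used is the identity that defines conditional probability.

JEL Classification Numbers: C11, C14, D83.

## 1. INTRODUCTION

Economic models of learning, from Rothschild (1974) to Easley and Kiefer (1988), turn on the long-run behavior of posterior beliefs. By the martingale convergence theorem, a Bayesian is sure that her beliefs will settle down. An observer who knows the true distribution need not agree. For i.i.d. outcomes in a countably infinite set, Freedman (1965) showed that for a residual set of pairs of a true law and a prior, the posterior concentrates infinitely often on every nonempty open set. Feldman (1990, Theorem 3.10) extended this to dominated families on complete, separable metric spaces, and applied the extension to bandit problems.[1]

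The countable case is treated in the text of Ghosal and van der Vaart (2017, Theorem 6.12), and their proof is made effective by Huttegger, Walsh and Zaffora Blando (2025). Stinchcombe (2002) studies inconsistency with prevalence in place of category. For the general category theorem, the only earlier proof I know is Feldman's.

The proofs of Freedman and Feldman have two parts. The first is a construction. Any prior can be perturbed so that all but one of its hypotheses rule out a certain small set of outcomes. Once that set is hit, only the remaining hypothesis survives, and it can be placed almost anywhere. The second part carries this behavior over to nearby priors, by proving that the expected posterior is continuous on a residual subspace. The category argument is then made in that subspace and transferred back. For general outcome spaces most of the labor is in the second part, and the continuity statement alone takes Feldman an appendix of seven results.

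We keep Freedman's construction and dispense with the continuity theorem. It is enough to bound the expected posterior mass outside the target set by *some* continuous function of the true law and the prior that is small at Freedman's pairs. Lemma 3.1 gives such a bound by conditioning on a single event instead of on the whole sample. The prior then enters only through a ratio of two integrals of bounded continuous functions, which is continuous by the definition of the weak topology.

Lemma 3.1 is a variant of the testing bounds used since Schwartz (1965) to prove *consistency*. Its closest relatives are Lemma 2.2 of Kleijn (2017) and the inequality of Le Cam reproduced there as (8). The contribution here is a form of the bound that is continuous in the prior, and the observation that it yields generic nonconvergence directly.

Section 2 fixes notation, and Section 3 states and proves the theorem. Section 4 compares the proof with its predecessors.

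## 2. NOTATION AND MATHEMATICAL PRELIMINARIES

### 2.1. *Conventions and Elementary Facts*

For a separable metric space $X$, let $P(X)$ be the set of Borel probability measures on $X$, and let $\delta_x$ be the point mass at $x$. The *weak topology* on $P(X)$ is the coarsest one that makes $\mu\mapsto\int g\,d\mu$ continuous for every bounded continuous $g$. In this topology the finitely supported measures are dense, and $\{\mu:\mu(G)>0\}$ is open whenever $G$ is open (Parthasarathy (1967, Theorems II.6.3 and II.6.1)).

For $\theta,\theta'\in P(X)$, let $d(\theta,\theta')\le 2$ be the total variation norm of $\theta-\theta'$, that is, the $L^1$ distance between their densities. Write $P_\theta$ and $E_\theta$ for probability and expectation under i.i.d. sampling from $\theta$. If $f$ is a measurable function of the first $n$ observations with $0\le f\le 1$, then

$$|E_\theta f-E_{\theta'}f|\le n\,d(\theta,\theta'), \tag{1}$$

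$$E_\theta f\le t^{-n}E_{\theta'}f\qquad\text{if } t>0 \text{ and } \theta'\ge t\theta \text{ as measures}. \tag{2}$$

Both are immediate for $n=1$, and follow for general $n$ by changing one factor of the product measure at a time.

### 2.2. *Baire Category*

A set is *residual* if it contains a countable intersection of dense open sets. In particular, a countable intersection of sets with dense interior is residual. By Baire's theorem, residual subsets of a complete metric space are dense.

## 3. GENERIC NONCONVERGENCE OF POSTERIORS

### 3.1. *Assumptions and Results*

Let $Z$ be a complete, separable metric space and $\nu$ a σ-finite Borel measure on $Z$ with infinite support. The parameter space is

$$\Lambda=\{\theta\in P(Z):\theta\ll\nu\},$$

with the metric $d$. It is isometric to a closed subset of $L^1(\nu)$, and so is complete and separable. Replacing $\nu$ by an equivalent probability measure changes neither $(\Lambda,d)$ nor the support of $\nu$, so we assume that $\nu\in\Lambda$. The space $P(\Lambda)$ of priors has the weak topology, and $\Lambda\times P(\Lambda)$ has the product topology.

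A Bayesian with prior $\mu$ believes that $\theta$ is drawn from $\mu$ and that, given $\theta$, the observations $Z_1,Z_2,\dots$ are i.i.d. with law $\theta$. Her *posterior* $\mu_n$ is any regular conditional distribution of $\theta$ given $Z_1,\dots,Z_n$.[2] Thus, for every Borel set $H\subset\Lambda$ and every event $A$ determined by $Z_1,\dots,Z_n$,

$$\int_\Lambda E_\theta[1_A\,\mu_n(H)]\,\mu(d\theta)=\int_H P_\theta(A)\,\mu(d\theta). \tag{3}$$

Define

$$\mathscr R=\Big\{(\lambda,\mu)\in\Lambda\times P(\Lambda):\ \limsup_{n\to\infty}E_\lambda\,\mu_n(G)=1\ \text{ for every nonempty open } G\subset\Lambda\Big\},$$

and let $\mathscr R_S$ be the set of $(\lambda,\mu)\in\mathscr R$ with $\operatorname{supp}\mu=\Lambda$.

Convergence of posteriors can be understood in two ways. Let $\mathcal W_1$ be the topology on $P(\Lambda)$ introduced above. Let $\mathcal W_w$ be the coarser weak topology that results when $\Lambda$ itself is given the topology of weak convergence. The theorem below is Feldman's Theorem 3.10, and the corollary contains his Corollary 3.11.

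**THEOREM 3.3.** *Both $\mathscr R$ and $\mathscr R_S$ are residual in $\Lambda\times P(\Lambda)$.*

**COROLLARY 3.4.** *If $(\lambda,\mu)\in\mathscr R$, then with $P_\lambda$ probability one the sequence $\{\mu_n\}$ converges in neither $\mathcal W_1$ nor $\mathcal W_w$. In particular, the posterior is inconsistent at $\lambda$ in both topologies.*

### 3.2. *Proof of Theorem and Corollary*

We begin with the inequality. The quantity $D(\mu)$ that appears in it is the Bayesian's expected distance from $\theta$ to $\alpha$ when she is told only that $A$ has occurred.

**LEMMA 3.1.** *Let $\alpha,\kappa\in\Lambda$ and $t>0$ satisfy $\alpha\ge t\kappa$. Let $G\subset\Lambda$ be an open set containing the open ball of radius $1/n$ about $\alpha$, and let $A$ be an event determined by $Z_1,\dots,Z_n$. For each prior $\mu$ for which the denominator is positive, put*

$$D(\mu)=\frac{\int d(\theta,\alpha)\,P_\theta(A)\,\mu(d\theta)}{\int P_\theta(A)\,\mu(d\theta)}.$$

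*Then for every such $\mu$ and every $\lambda\in\Lambda$,*

$$E_\lambda\,\mu_n(G^c)\ \le\ n\,d(\lambda,\kappa)+P_\kappa(A^c)+2n\,t^{-n}D(\mu). \tag{4}$$

*Proof.* Let $f=1_A\,\mu_n(G^c)$. Since $n\,d(\theta,\alpha)\ge1$ for $\theta\notin G$, identity (3) gives

$$\int E_\theta f\,\mu(d\theta)=\int_{G^c}P_\theta(A)\,\mu(d\theta)\le n\int d(\theta,\alpha)\,P_\theta(A)\,\mu(d\theta).$$

By (1) and $P_\theta(A)\le1$, every $\theta$ satisfies

$$P_\theta(A)\,E_\alpha f\le E_\theta f+n\,d(\theta,\alpha)\,P_\theta(A).$$

Integrating the second display against $\mu$ and using the first, we get $E_\alpha f\le 2nD(\mu)$. Hence $E_\kappa f\le 2n\,t^{-n}D(\mu)$ by (2). Finally, (1) and $\mu_n(G^c)\le 1_{A^c}+f$ give

$$E_\lambda\,\mu_n(G^c)\le n\,d(\lambda,\kappa)+P_\kappa(A^c)+E_\kappa f. \qquad ■$$

The next lemma supplies the priors for Freedman's construction.

**LEMMA 3.2.** *For every nonempty open $V\subset P(\Lambda)$ there are a prior $\pi\in V$ and a Borel set $C\subset Z$ such that $\nu(C)>0$ and $\theta(C)=0$ for $\pi$-almost every $\theta$.*

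*Proof.* Choose a finitely supported prior $\sum_{j=1}^Jp_j\delta_{\theta_j}\in V$. For $m>J$, take $m$ disjoint open balls centered at points of the infinite set $\operatorname{supp}\nu$. Each has positive $\nu$-measure, and one of them, $C$, satisfies $\sum_j\theta_j(C)\le J/m<1$. The conditional law $\theta_j'=\theta_j(\,\cdot\mid C^c)$ belongs to $\Lambda$, vanishes on $C$, and satisfies $d(\theta_j',\theta_j)=2\theta_j(C)\le 2J/m$. So $\pi=\sum_jp_j\delta_{\theta_j'}$ lies in $V$ when $m$ is large. ■

*Proof of THEOREM 3.3.* For a nonempty open set $G\subset\Lambda$ and an integer $k\ge1$, let

$$W(G,k)=\{(\lambda,\mu):\ \mu(G)>0,\ \text{ and }\ E_\lambda\,\mu_n(G^c)<1/k\ \text{ for some } n\ge k\}.$$

The intersection of these sets, over all $k$ and all $G$ in a countable base of nonempty open sets, is contained in $\mathscr R_S\subset\mathscr R$. It therefore suffices to find an interior point of $W(G,k)$ in each nonempty open rectangle $U\times V\subset\Lambda\times P(\Lambda)$.

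Take $\pi\in V$ and $C$ from Lemma 3.2, and pick $\lambda_0\in U$ and $\gamma\in G$. Fix $t\in(0,1)$ so small that

$$\kappa=(1-t)\lambda_0+t\nu\in U,\qquad \alpha=(1-t)\gamma+t\kappa\in G,\qquad \mu^*=(1-t)\pi+t\delta_\alpha\in V.$$

This is possible because each mixture is within $2t$ of its first component in total variation norm. Note that $\alpha\ge t\kappa$ and $\kappa(C)>0$. Fix $n\ge k$ so large that $(1-\kappa(C))^n<1/k$ and $G$ contains the open ball of radius $1/n$ about $\alpha$. Let $A$ be the event that at least one of $Z_1,\dots,Z_n$ falls in $C$.

Now apply Lemma 3.1. We have $P_\alpha(A)>0$, while $P_\theta(A)=0$ for $\pi$-almost every $\theta$. So $D(\mu^*)$ is defined and equals zero. Since $P_\theta(A)=1-(1-\theta(C))^n$, both integrands in the definition of $D$ are bounded and continuous in $\theta$. The right side of (4) is thus defined and continuous in $(\lambda,\mu)$ near $(\kappa,\mu^*)$, and its value at that point is $(1-\kappa(C))^n<1/k$.

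It follows that $E_\lambda\,\mu_n(G^c)<1/k$ throughout a neighborhood of $(\kappa,\mu^*)$. The open condition $\mu(G)>0$ also holds at $\mu^*$. Hence $(\kappa,\mu^*)\in U\times V$ is an interior point of $W(G,k)$. ■

*Proof of COROLLARY 3.4.* For each nonempty open $G$, Fatou's lemma gives

$$E_\lambda\liminf_n\mu_n(G^c)\le\liminf_nE_\lambda\,\mu_n(G^c)=0.$$

Since $\Lambda$ has a countable base, there is a single $P_\lambda$-null set outside which $\limsup_n\mu_n(G)=1$ for all nonempty open $G$. Fix a sample path outside this set and any $\gamma\in\Lambda$. Choose $n_1<n_2<\cdots$ so that $\mu_{n_j}$ gives mass greater than $1-1/j$ to the ball of radius $1/j$ about $\gamma$. Then $\mu_{n_j}\to\delta_\gamma$ in $\mathcal W_1$, and hence in $\mathcal W_w$. Both topologies are Hausdorff and $\Lambda$ has more than one point, so $\{\mu_n\}$ converges in neither. ■

## 4. CONCLUDING REMARKS

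Feldman's proof passes through sixteen auxiliary statements, numbered 3.1–3.9 and A.1–A.7. It calls on jointly measurable densities, the bounded Lipschitz metric, partitions into continuity sets, convergence in measure of posteriors, and the category theorems of Dubins and Freedman (1964). None of these tools is needed above.

The argument also removes steps from Freedman's proof for countable $Z$. There, Bayes' formula can have a zero denominator, so continuity is established on a residual subspace of priors and the conclusion is then transferred to the whole space. Inequality (4) holds for every version of the posterior and produces open sets in $\Lambda\times P(\Lambda)$ itself. No subspace is introduced, and no posterior is ever computed. Full support of the prior is obtained in the same step.

Two refinements can be read off from the proof. First, the right side of (4) does not involve the posterior, so one residual set serves for all choices of versions at once. Second, the true law need not be perturbed if its support is infinite. Given such a $\lambda\in\Lambda$, center the balls of Lemma 3.2 in $\operatorname{supp}\lambda$, so that $\lambda(C)>0$, and take $\kappa=\lambda$. The proof of the theorem then shows that $\{\mu:(\lambda,\mu)\in\mathscr R_S\}$ is residual in $P(\Lambda)$. When $\nu$ has no atoms, this holds for every $\lambda\in\Lambda$.

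## FOOTNOTES

[1] The numbers of Feldman's results refer to the 1990 working paper.

[2] This includes Feldman's recursive definition, $\mu_0=\mu$ and $\mu_{n+1}=\Gamma(\mu_n,Z_{n+1})$, where $\Gamma$ is a jointly measurable one-step updating rule. Indeed, suppose $\mu_n$ is a conditional law of $\theta$ given $Z_1,\dots,Z_n$. Given these observations, $(\theta,Z_{n+1})$ has law $\mu_n(d\theta)\,\theta(dz)$, and $\Gamma(\mu_n,z)$ is by definition a conditional law of $\theta$ given $z$ under that measure. So $\mu_{n+1}$ is a conditional law of $\theta$ given $Z_1,\dots,Z_{n+1}$.
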